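# How Many Triplets Does Preference Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pukdee, Balcan and Ravikumar (2026a) analyze preference data in which the winning and losing responses are drawn independently given the context. For scores bounded by $B$, their error bound for Bradley–Terry (BT) learning scales as $e^{2B}/(\lambda\sqrt n)$, where $n$ is the number of triplets and $\lambda$ is the connectivity. We determine the minimax rate of this problem. With $K$ equally likely contexts and $2^d$ candidate margin functions, it is

$$\frac{d}{\lambda n}\left(e^{B}+\frac{e^{2B}}{1+n/K}\right)$$

up to universal constants, whenever this quantity and $\lambda$ are at most one. The upper bound extends to arbitrary bounded classes and context distributions, and it gives the optimal ranking accuracy under a margin condition. The BT objective cannot attain this rate: when contexts repeat, it can need $e^B$ times more data than necessary. Our learner pools the responses that share a context, and its analysis rests on a finite-sample information inequality for the pooled likelihood.

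## 1. Introduction

A preference dataset is a list of triplets

$$(x,y^+,y^-),$$

each recording that $y^+$ won against $y^-$ in context $x$. The usual way to extract a score from such data is to fit a BT model (Bradley & Terry, 1952). Pukdee et al. (2026a) showed that this model is correctly specified when $y^+\sim p_+(\cdot\mid x)$ and $y^-\sim p_-(\cdot\mid x)$ are independent, and that the score is then $r^*=\log(p_+/p_-)$. For a class $\mathcal H$ that contains $r^*$ and is bounded by $B$, their main finite-sample theorem bounds the squared margin error of the BT minimizer by a multiple of

$$\frac{e^{2B}}{\lambda_{\rm conn}}\left(\hat{\mathfrak R}_S(\mathcal H_{\rm pair})+B\sqrt{\frac{\log(2/\delta)}{n}}\right).\tag{1}$$

Here $\hat{\mathfrak R}_S(\mathcal H_{\rm pair})$ is the empirical Rademacher complexity of the margin functions. Their accuracy bound follows from (1).

For parametric classes, known likelihood arguments replace $1/\sqrt n$ by $1/n$, but they do not reduce the factor $e^{2B}$. An example shows where this factor comes from. Suppose that winners are good and losers are bad, each with an exception probability of about $e^{-B}$. The BT objective measures the gap between good and bad responses by waiting for both exceptions to occur in one triplet, which has probability $e^{-2B}$. Under independence, however, it is an accident which winner was listed with which loser. It should be enough for the two exceptions to occur in the same *context*. This leads to three questions:

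- How much information does a repeated context carry?
- Can a learner use that information for an arbitrary class, without knowing $p_+$ or $p_-$?
- What is the best possible dependence on margin, connectivity and score range?

**Contributions.**

1. **Information Inequality.** We show that $m$ triplets with a common context carry information of order at least $\min\{me^{-B},m^2e^{-2B}\}$ about the margins, for every $p_+$ and $p_-$ (Theorem 4.2).

2. **Estimation and Accuracy Bounds.** We give a learner whose exponential factor decreases from $e^{2B}$ to $e^B$ as contexts repeat. It uses the same data assumptions as (1) (Theorems 5.3 and 5.5).

3. **Matching Lower Bounds.** For finite margin classes, our bounds are optimal in $n$, $d$, $K$, $B$ and $\lambda$ simultaneously, up to universal constants (Theorem 6.1).

4. **Two Separations.** The gain is unavailable to the BT objective. It is also unavailable to every learner if the data are only assumed to follow a BT model (Theorem 6.2).

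The table compares bounds for $2^d$ margin functions and $K$ equally likely contexts.

| Analysis | Connectivity × squared margin error |
|---|---|
| Pukdee et al. (2026a) | $Be^{2B}\sqrt{d/n}$ |
| Likelihood analysis of Zhan et al. (2024) | $e^{4B}d/n$ |
| Best possible for the BT objective when $K\ge d$ (Section 6) | $e^{2B}d/n$ |
| **This paper, upper and lower bound** | $\big(e^B+\frac{e^{2B}}{1+n/K}\big)\,d/n$ |

## 2. Related Work

**Sample complexity of BT learning.** The closest work is Pukdee et al. (2026a), whose setting and definitions we adopt. Pukdee et al. (2026b) apply that framework to Best-of-$N$ data. Rates of order $1/n$ are known for tabular scores (Shah et al., 2016), linear scores (Zhu et al., 2023) and general classes (Zhan et al., 2024), so we do not claim this order as new. Han et al. (2026) obtain entrywise bounds on general comparison graphs with bounded score range. These analyses take the compared pairs as given. Theorem 6.2 shows that the BT assumption alone cannot give a worst-case factor below $e^{2B}$.

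**The exponential factor.** Work on logistic and dueling bandits avoids worst-case curvature in the leading term of the regret (Faury et al., 2020; Ben Yahmed et al., 2026; Zhang et al., 2026). Kim et al. (2026) sharpen the sigmoid inequalities used in on-policy learning. In those settings the learner influences which comparisons are made. We study a fixed dataset and the error on a prescribed test distribution.

**Case-control studies and other tools we borrow.** Our pooled likelihood is that of conditional logistic regression (Breslow & Day, 1980). Comparing all cases with all controls in a stratum goes back to Mantel & Haenszel (1959). The asymptotic effects of sparse strata and of pairing on the estimation of an odds ratio are also classical (Breslow, 1981; Brookmeyer et al., 1986; Kartsonaki & Cox, 2020). Our contribution is the finite-sample theory for arbitrary classes and the resulting minimax rate.

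The thinning in our proof adapts local case-control sampling (Fithian & Hastie, 2014). The min–max form of our learner follows $\rho$-estimation (Baraud et al., 2017). We also use the Hellinger analysis of likelihoods (Zhang, 2006), covers built from a split sample (Rakhlin et al., 2017), Assouad's method (Tsybakov, 2009) and random signs that hide first moments (Paninski, 2008).

## 3. Setup

Let $\mathcal X$ be a space of contexts and $\mathcal Y$ a space of responses. Let $\mathcal H$ be a class of scores $r:\mathcal X\times\mathcal Y\to[-B,B]$, where $B\ge2$. We assume the usual measurability conditions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Definition 3.1 (BT-consistency).** A triplet distribution $P$ is BT-consistent with $r^*$ if

$$P(x,y^+,y^-)=P_X(x)\,p_+(y^+\mid x)\,p_-(y^-\mid x),\qquad p_+(y\mid x)=e^{r^*(x,y)}p_-(y\mid x).$$

Unless stated otherwise, we observe $n$ independent triplets $(x_i,y_i^+,y_i^-)$ from such a $P$, with $r^*\in\mathcal H$. The distributions $P_X$, $p_+$ and $p_-$ are unknown.

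**Definition 3.2 (Margin, error and accuracy).** Write $\Delta_r(x;y,y')=r(x,y)-r(x,y')$ and $\mathcal H_{\rm pair}=\{\Delta_r:r\in\mathcal H\}$. Given a test distribution $Q$ on $\mathcal X\times\mathcal Y$, let $Q_{\rm pair}$ draw a context from $Q$ and then two conditionally independent responses. Define

$$\operatorname{Err}_Q(r)=\mathbb E_{Q_{\rm pair}}(\Delta_r-\Delta_{r^*})^2,\qquad \operatorname{Acc}_Q(r)=Q_{\rm pair}(\operatorname{sign}\Delta_r=\operatorname{sign}\Delta_{r^*}).$$

The target has *margin exponent* $\alpha>0$ if $Q_{\rm pair}(y\ne y',\,|\Delta_{r^*}|\le k)\le k^\alpha$ for all $k>0$.

As in (1), complexity is measured through $\mathcal H_{\rm pair}$. Scores that differ by a function of $x$ therefore count as one hypothesis.

**Definition 3.3 (Connectivity).** Let $\widetilde{\operatorname{Var}}_Q(f)=\mathbb E_{x\sim Q}\operatorname{Var}_{y\sim Q(\cdot\mid x)}f(x,y)$. Then

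$$\lambda_{\rm conn}=\inf_{f,g\in\mathcal H}\frac{\mathbb E_P(\Delta_f-\Delta_g)^2}{\widetilde{\operatorname{Var}}_Q(f-g)},$$

where the infimum runs over pairs with a positive denominator.

We use $P$ in the numerator, as Pukdee et al. (2026b) do. The original definition conditions on $y^+\ne y^-$. The two agree when ties have probability zero. Otherwise they differ by the factor $P(y^+\ne y^-)$, which accounts for tied triplets being counted in $n$.

Write $\mathbb E_x$ for expectation over $(y^+,y^-)$ given $x$. Set $D_x(r)=\mathbb E_x(\Delta_r-\Delta_{r^*})^2$ and $D(r)=\mathbb E_{x\sim P_X}D_x(r)$. Since $\operatorname{Err}_Q(r)=2\widetilde{\operatorname{Var}}_Q(r-r^*)$,

$$\operatorname{Err}_Q(r)\le 2D(r)/\lambda_{\rm conn}\qquad\text{for all }r\in\mathcal H.\tag{2}$$

Our bounds involve one new quantity.

**Definition 3.4 (Repetition factor).** Let

$$\kappa_n(x)=e^B+\frac{e^{2B}}{1+nP_X(\{x\})},$$

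and let $\kappa_n$ be its essential supremum under $P_X$. Write $D_\kappa(r)=\mathbb E_{x\sim P_X}[D_x(r)/\kappa_n(x)]$.

We always have $\kappa_n\le2e^{2B}$. If each context is expected to appear at least $e^B$ times, then $\kappa_n\le 2e^B$.

## 4. How much does a repeated context reveal?

Suppose that context $x$ appears in $m=m_x\ge1$ triplets. List its $2m$ responses in uniformly random order as $z_x=(z_1,\dots,z_{2m})$, and call this list the *pool*. Let $A_x$ be the set of positions occupied by winners.

**Definition 4.1 (Pooled likelihood).** For a set $A$ of $m$ positions, define

$$\pi_r(A\mid z_x)=\frac{\exp\sum_{j\in A}r(x,z_j)}{\sum_{|A'|=m}\exp\sum_{j\in A'}r(x,z_j)}.$$

Set $\ell_x(r)=\log\pi_r(A_x\mid z_x)$ and $\ell(r)=\sum_x\ell_x(r)$, where the sum is over observed contexts.

The joint density of $(z_x,A_x)$ is proportional to $\prod_jp_-(z_j\mid x)\prod_{j\in A_x}e^{r^*(x,z_j)}$. Hence $\pi_{r^*}$ is the exact conditional law of $A_x$ given the pool, whatever $p_-$ may be.

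The function $\ell$ depends on $r$ only through $\Delta_r$. Each denominator is an elementary symmetric polynomial and can be evaluated in $O(m^2)$ operations. If no context repeats, $-\ell$ is the BT objective.

Our main technical result measures how quickly this likelihood rejects a wrong score.

**Theorem 4.2 (Information in a pool).** *Let $w(m)=\min\{e^{-B},me^{-2B}\}$ and $\psi(t)=(\min\{t,1\})^2$. For every score $r$ bounded by $B$ and every context $x$ with $m$ triplets,*

$$\mathbb E\exp\frac{\ell_x(r)-\ell_x(r^*)}{2}\le\exp\Big(-c_0\,m\,w(m)\,\mathbb E_x\psi(\Delta_r-\Delta_{r^*})\Big),\qquad c_0=2^{-19}.$$

*Proof in Appendix A.*

The exponent grows quadratically in $m$ until $m$ reaches $e^B$. To see why, keep each winner with probability proportional to $1+e^{-r^*}$ and each loser with probability proportional to $1+e^{r^*}$. About a fraction $e^{-B}$ of each side can be kept, and the survivors on both sides have the same law $(p_++p_-)/2$. A surviving winner and a surviving loser thus form an evenly matched comparison, where the sigmoid has constant slope. The expected number of disjoint such pairs is of order $\min\{me^{-B},m^2e^{-2B}\}$. This thinning depends on $r^*$, but it is used only in the proof.

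The function $\psi$ is asymmetric. A score that understates the margin of an observed triplet pays the full squared error, while one that overstates it pays at most a constant. The next section corrects for this.

## 5. Learning Score Functions from Pooled Comparisons

**Definition 5.1 (Pooled learner).** Let $\mathcal G$ be a finite set of scores bounded by $B$. Write $\Delta_g^i=\Delta_g(x_i;y_i^+,y_i^-)$. For $g,h\in\mathcal G$, define the evidence for $h$ against $g$ as

$$T(g,h)=\ell(h)-\ell(g)-c_1\sum_{i=1}^nw(m_{x_i})\,(\Delta_h^i-\Delta_g^i)\,|\Delta_h^i-\Delta_g^i|,\qquad c_1=2^{-21}.$$

The pooled learner returns $\hat r\in\arg\min_{g\in\mathcal G}\max_{h\in\mathcal G}T(g,h)$.

The last term of $T$ favors smaller margins. It is quadratic in the disagreement between $g$ and $h$, so it introduces no first-order bias. We have not optimized the constants.

**Theorem 5.2 (Oracle inequality).** *Let $P$ be BT-consistent with a score $r^*$ bounded by $B$, which need not lie in $\mathcal G$. Fix $g_0\in\mathcal G$ and let $\varepsilon_\infty=\|\Delta_{g_0}-\Delta_{r^*}\|_\infty$. With probability at least $1-\delta$,*

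$$D_\kappa(\hat r)\lesssim D(g_0)+\frac{\log|\mathcal G|+(1+\varepsilon_\infty^2)\log(2/\delta)}{n}.$$

*Proof in Appendix B.*

For $\varepsilon\in[0,1]$, call $\mathcal G\subseteq\mathcal H$ an *$\varepsilon$-cover* if every element of $\mathcal H_{\rm pair}$ is within $\varepsilon$ in supremum norm of $\Delta_g$ for some $g\in\mathcal G$. Let $\mathcal N(\varepsilon)$ be the smallest size of such a cover, and put

$$\operatorname{Comp}=\varepsilon^2+\frac{\log(2\mathcal N(\varepsilon)/\delta)}{n}.$$

We can now state our main upper bound.

**Theorem 5.3 (Estimation error bound).** *Suppose $\mathcal N(\varepsilon)<\infty$, and run the pooled learner on a smallest $\varepsilon$-cover. With probability at least $1-\delta$,*

$$\operatorname{Err}_Q(\hat r)\lesssim\frac{\kappa_n}{\lambda_{\rm conn}}\operatorname{Comp}.\tag{3}$$

*On the same event, if $P_X$ is supported on $K$ contexts with arbitrary probabilities,*

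$$\operatorname{Err}_Q(\hat r)\lesssim\frac{e^B}{\lambda_{\rm conn}}\left(\operatorname{Comp}+B\sqrt{\frac{K\operatorname{Comp}}{n}}\right).\tag{4}$$

*Proof in Appendix B.*

If $|\mathcal H_{\rm pair}|\le2^d$ with $d\ge1$, take $\varepsilon=0$. The learner does not depend on $\delta$, so integrating the tail gives

$$\mathbb E\operatorname{Err}_Q(\hat r)\lesssim\frac{\kappa_nd}{\lambda_{\rm conn}n}.\tag{5}$$

In this finite case, simply maximizing $\ell$ loses at most a factor $B^2$ (Appendix B). For a bounded subset of a linear class of dimension $d\le n$, the volume bound $\mathcal N(\varepsilon)\le(1+4B/\varepsilon)^d$ gives (5) with an extra factor $\log(Bn/d)$.

Classes without small uniform covers also benefit.

**Corollary 5.4 (Rademacher bound).** *Let $n$ be even, and let $S_1$ be the first half of the sample. One can build $\mathcal G$ from $S_1$ so that the pooled learner, run on the second half, satisfies*

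$$\operatorname{Err}_Q(\hat r)\lesssim\frac{B\kappa_n}{\lambda_{\rm conn}}\left(\hat{\mathfrak R}_{S_1}(\mathcal H_{\rm pair})+B\sqrt{\frac{\log(2/\delta)}{n}}\right)$$

*with probability at least $1-\delta$.*

*Proof in Appendix B.*

This has the form of (1), with $B\kappa_n$ in place of $e^{2B}$. The new factor is of smaller order once each context is expected to appear many more than $B$ times, and it decreases to order $Be^B$.

We next pass from estimation error to accuracy by the argument of Pukdee et al. (2026a).

**Theorem 5.5 (Accuracy bound).** *On the event of Theorem 5.3, for a universal constant $C$,*

$$1-\operatorname{Acc}_Q(\hat r)\le\inf_{k>0}\Big[\underbrace{Q_{\rm pair}(y\ne y',\,|\Delta_{r^*}|\le k)}_{\text{margin}}+\underbrace{\frac{C\kappa_n\operatorname{Comp}}{k^2\lambda_{\rm conn}}}_{\text{connectivity and repetition}}\Big].$$

*If the target has margin exponent $\alpha$, the right side is $\lesssim(\kappa_n\operatorname{Comp}/\lambda_{\rm conn})^{\alpha/(2+\alpha)}$.*

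*Proof in Appendix B.*

## 6. Can any learner do better?

Throughout this section, fix $B\ge2$, $\lambda\in(0,1]$, $\alpha>0$ and positive integers $d,K,n$. A learner may be randomized and may return a score outside $\mathcal H$.

**Theorem 6.1 (Minimax lower bound).** *Let*

$$\eta=\min\left\{1,\ \frac{d}{\lambda n}\left(e^B+\frac{e^{2B}}{1+n/K}\right)\right\}.$$

*There are a class $\mathcal H$ bounded by $B$ with $|\mathcal H_{\rm pair}|\le2^d$, a test distribution $Q$, and a finite family of BT-consistent distributions with the following properties.*

1. *Every member has $K$ equally likely contexts, no ties, connectivity at least $\lambda$, and a target in $\mathcal H$ with margin exponent $\alpha$.*
2. *For every learner, some member satisfies*

$$\mathbb E\operatorname{Err}_Q(\hat r)\gtrsim\eta\qquad\text{and}\qquad\mathbb E[1-\operatorname{Acc}_Q(\hat r)]\gtrsim\eta^{\alpha/(2+\alpha)}.$$

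*Proof in Appendix C.*

This matches (5) and Theorem 5.5 whenever $\eta<1$. Solving for $n$ gives three regimes. Let the desired expected error $\zeta$ be below a small universal constant, and put $N=d/(\lambda\zeta)$. The worst-case number of triplets required is

$$n\asymp\begin{cases}e^BN,&K\le N,\\ e^B\sqrt{KN},&N\le K\le e^{2B}N,\\ e^{2B}N,&K\ge e^{2B}N.\end{cases}$$

The improvement in the first two regimes requires both a different objective and conditional independence.

**Theorem 6.2 (Separations).** *Theorem 6.1 holds with $\eta$ replaced by*

$$\eta'=\min\left\{1,\ \frac{e^{2B}\min\{d,K\}}{\lambda n}\right\}$$

*in each of the following situations.*

1. *The learner sees the sample only through the empirical BT objective, viewed as a function on $\mathcal H$.*
2. *The learner is arbitrary, but BT-consistency is weakened to BT representability. That is, given $x$ and the unordered pair $\{y,y'\}$, response $y$ wins with probability $\sigma(\Delta_{r^*}(x;y,y'))$, where $\sigma(t)=1/(1+e^{-t})$.*

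*Proof in Appendix C.*

Suppose $K\ge d$ and $n\ge\max\{Ke^B,\,e^{2B}d/\lambda\}$. Then the worst-case error of the BT minimizer exceeds that of the pooled learner by a factor of order $e^B$.

Part 2 also bears on the representability theorem of Pukdee et al. (2026a). They show that conditional independence and BT representability generate the same preference probabilities. The two assumptions nevertheless have exponentially different sample complexities.

To complete the comparison, we record what the standard likelihood argument gives for two familiar learners.

**Proposition 6.3 (Two benchmarks).** *Each of the following holds with probability at least $1-\delta$.*

1. *If $\mathcal H_{\rm pair}$ is finite, the BT minimizer has error at most $64e^{2B}\log(|\mathcal H_{\rm pair}|/\delta)/(\lambda_{\rm conn}n)$.*
2. *If $\mathcal H$ itself is finite, keep one random response from each triplet and fit its winner-or-loser label by logistic regression over $\mathcal H$, as in Gutmann & Hyvärinen (2010). The error is at most $256e^{B}\log(|\mathcal H|/\delta)/(\lambda_{\rm conn}n)$.*

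*Moreover, for every $K$, Theorem 6.1 holds with $|\mathcal H|\le2^d$ and with $\eta$ replaced by $\min\{1,e^Bd/(\lambda n)\}$.*

*Proof in Appendix C.*

Part 2 pays for the normalization of the score in every context, and $\log|\mathcal H|$ can be arbitrarily larger than $\log|\mathcal H_{\rm pair}|$. The term $e^{2B}/(1+n/K)$ is therefore the cost of modeling only the margins.

**Summary.** Three properties of the data determine the worst-case learning rate.

1. **Margin** determines how estimation error turns into ranking mistakes.
2. **Connectivity** determines how training error transfers to the test distribution.
3. **Context repetition** determines the exponential cost of a wide score range.

## 7. Discussion

When winners and losers come from separate generators, the pairing recorded in the dataset carries no information, and a learner that keeps to it can lose a factor $e^B$. Pooling avoids this loss. At fixed connectivity, collecting $m$ triplets per context reduces the worst-case error by a factor of order $\min\{m,e^B\}$. Using fewer contexts can lower connectivity, so the relevant design criterion is $\lambda_{\rm conn}/\kappa_n$.

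The results have several limits. The constant-factor optimality concerns finite margin classes. For linear classes our bound has a logarithmic factor that the bound of Zhu et al. (2023) does not, and we claim no matching lower bound for nonparametric classes. The min–max learner searches over a cover, so the pooled likelihood alone is the more practical objective. Pooling can be biased when winner and loser are dependent, for example when one is an edit of the other. Finally, we report no experiments, and the size of the gain on real data remains to be measured.

## Appendix A. Proof of the Information Inequality

The *affinity* of two probability vectors is $\sum_j\sqrt{p_jq_j}$. It is multiplicative over product distributions. Let $G(s,t)$ be one minus the squared affinity of $\operatorname{Bern}(\sigma(s))$ and $\operatorname{Bern}(\sigma(t))$. Direct computation gives

$$G(s,t)=\frac{(e^{s/2}-e^{t/2})^2}{(1+e^s)(1+e^t)}=\frac{\sinh^2((s-t)/4)}{\cosh(s/2)\cosh(t/2)}.\tag{6}$$

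Throughout the appendices we use $e^{-s}\le1-s/2$ and $e^s\le1+2s$ for $s\in[0,1]$.

**Proof of Theorem 4.2.** We suppress $x$ and write $U=\Delta_r-\Delta_{r^*}$, so that $|U|\le4B$. Let $\rho(z)$ be the affinity of $\pi_r(\cdot\mid z)$ and $\pi_{r^*}(\cdot\mid z)$. Conditioning on the pool gives

$$\mathbb E\,e^{(\ell_x(r)-\ell_x(r^*))/2}=\mathbb E\rho(z)\le\big(\mathbb E\rho(z)^2\big)^{1/2}.\tag{7}$$

**Step 1: Mark and match the responses.** Fix $L\in[1,e^B]$ and define

$$a_+(y)=\frac{L+e^{-r^*(y)}}{L+e^B},\qquad a_-(y)=\frac{L+e^{r^*(y)}}{L+e^B}.$$

Both take values in $(0,1]$. Given $(z,A)$, mark the positions independently, with probability $a_+(z_j)$ for $j\in A$ and $a_-(z_j)$ for $j\notin A$. Let $N_+$ and $N_-$ count the marked winners and marked losers. Choose a uniformly random matching of size $M=\min\{N_+,N_-\}$ between these two sets.

We apply this same randomization whether $A$ is drawn from $\pi_r$ or from $\pi_{r^*}$. The two resulting joint laws of $A$, the marks and the matching therefore still have affinity $\rho(z)$.

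Let $W$ record the set of marked positions, the matching as a set of unordered pairs, and the winner-or-loser labels of all unmatched positions. Given $(z,W)$, only the orientations of the $M$ pairs remain unknown. Let $\rho_W$ be the affinity of their two conditional laws. By Cauchy–Schwarz,

$$\rho(z)^2=\Big(\sum_W\sqrt{\Pr\nolimits_{r^*}(W\mid z)\Pr\nolimits_r(W\mid z)}\;\rho_W\Big)^2\le\sum_W\Pr\nolimits_{r^*}(W\mid z)\,\rho_W^2.\tag{8}$$

**Step 2: Compute the conditional affinity.** BT-consistency gives $a_\pm p_\pm=q\,\nu_\pm$, where

$$q=\frac{L+1}{L+e^B},\qquad\nu_+=\frac{Lp_++p_-}{L+1},\qquad\nu_-=\frac{Lp_-+p_+}{L+1}.$$

Define

$$\beta(y,y')=\log\frac{\nu_+(y)\,\nu_-(y')}{\nu_-(y)\,\nu_+(y')}.$$

The ratio $\nu_+/\nu_-$ lies in $[1/L,L]$, so $e^\beta\le L^2$.

Reversing a matched pair preserves $|A|$, $N_+$ and $N_-$, and hence the number of possible matchings. The probability of a configuration therefore factors over the matched pairs, and their orientations are independent given $(z,W)$. Under $\pi_r$, the log-odds that $y$ is the winner of the pair $\{y,y'\}$ equal

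$$\Delta_r(y,y')+\log\frac{a_+(y)a_-(y')}{a_-(y)a_+(y')}=\beta(y,y')+U(y,y').$$

Under $\pi_{r^*}$ they equal $\beta(y,y')$. Thus $\rho_W^2$ is the product of $1-G(\beta,\beta+U)$ over the matched pairs.

Now average (8) over $z$. The right side becomes an expectation under the true data distribution. Under that distribution, $N_+$ and $N_-$ are independent $\operatorname{Bin}(m,q)$ variables. Given which responses are marked, the marked winners and losers are independent draws from $\nu_+$ and $\nu_-$. The matching does not depend on their values. Hence

$$\mathbb E\rho(z)^2\le\mathbb E(1-\gamma)^M,\qquad\gamma=\mathbb E_{\nu_+\times\nu_-}G(\beta,\beta+U).\tag{9}$$

**Step 3: Bound the information in one pair.** Exchanging $y$ and $y'$ negates $\beta$ and $U$, which leaves $G(\beta,\beta+U)$ unchanged. The density of $\nu_-\times\nu_+$ with respect to $\nu_+\times\nu_-$ is $e^{-\beta}$. Averaging the two orders and using (6),

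$$\gamma=\frac12\mathbb E_{\nu_+\times\nu_-}\big[(1+e^{-\beta})G(\beta,\beta+U)\big]=\frac12\mathbb E_{\nu_+\times\nu_-}\frac{(1-e^{U/2})^2}{1+e^{\beta+U}}.$$

Since $\nu_\pm\ge p_\pm/2$ and $e^\beta\le L^2$,

$$\gamma\ge\frac{\Gamma_L}{8L},\qquad\text{where}\quad\Gamma_L=L\,\mathbb E_x\frac{(1-e^{U/2})^2}{1+L^2e^U}.\tag{10}$$

**Step 4: Count the pairs.** Let $k=\min\{m,\lfloor1/q\rfloor\}$, so that $k\ge\frac12\min\{m,1/q\}$ and $kq\le1$. Form $\lfloor m/k\rfloor\ge m/(2k)$ disjoint blocks of $k$ triplets. Independently, each block contains both a marked winner and a marked loser with probability $(1-(1-q)^k)^2\ge k^2q^2/4$. Since $M$ is at least the number of such blocks,

$$\mathbb E(1-\gamma)^M\le\exp\Big(-\frac{\gamma mkq^2}{8}\Big)\le\exp\Big(-\frac{\gamma\min\{mq,m^2q^2\}}{16}\Big).$$

From $q\ge Le^{-B}/2$ and $L\ge1$ we get $\min\{mq,m^2q^2\}\ge Lmw(m)/4$. Combine this with (9) and (10). The quantity $\mathbb E\rho(z)^2$ does not depend on $L$, so

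$$\mathbb E\rho(z)^2\le\exp\Big(-\frac{mw(m)\Gamma}{512}\Big),\qquad\Gamma=\sup_{1\le L\le e^B}\Gamma_L.\tag{11}$$

**Step 5: Choose the marking level.** At $L=1$, the inequality $\cosh(U/2)\ge1+U^2/8$ gives

$$\Gamma\ge\mathbb E_x\Big[1-\frac1{\cosh(U/2)}\Big]\ge\frac19\,\mathbb E_x\min\{U^2,1\}.$$

For $t\in[1,4B]$, take $L=e^{t/4}$. On the event $U\le-t$ we have $L^2e^U\le1$ and $(1-e^{U/2})^2\ge(1-e^{-1/2})^2\ge2/13$. Hence $\Pr_x(U\le-t)\le13e^{-t/4}\Gamma$. It follows that

$$\mathbb E_x\psi(U)=\mathbb E_x\min\{U^2,1\}+\int_1^{4B}2t\Pr\nolimits_x(U\le-t)\,dt\le9\Gamma+26\Gamma\int_0^\infty te^{-t/4}dt=425\,\Gamma.$$

Substitute this into (11) and (7). Since $2\cdot512\cdot425<2^{19}$, the theorem follows. ∎

## Appendix B. Proofs for the Upper Bounds

We first handle the randomness of the counts $m_x$. We will use the bound $16B^2e^{-B}<9$.

**Lemma B.1.** *For every score $h$ bounded by $B$ and every $t\in[0,1/9]$,*

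$$\mathbb E\exp\Big(-t\sum_xm_xw(m_x)D_x(h)\Big)\le\exp\big(-tnD_\kappa(h)/20\big).$$

**Proof.** Put $\mu_x=nP_X(\{x\})$, $\bar w(x)=w(\max\{1,\mu_x/4\})$ and $f(x)=\bar w(x)D_x(h)$. Then $0\le f\le9$. For every integer $m\ge1$,

$$mw(m)\ge\bar w(x)(m-\mu_x/4).$$

Indeed, the right side is nonpositive if $m\le\mu_x/4$, and otherwise $w(m)\ge\bar w(x)$. Multiply by $D_x(h)$ and sum over the observed contexts to get

$$\sum_xm_xw(m_x)D_x(h)\ge\sum_{i=1}^nf(x_i)-\frac n4\mathbb Ef.$$

The contexts $x_i$ are independent and $tf\le1$. The expectation in the lemma is therefore at most

$$e^{tn\mathbb Ef/4}\,(1-t\mathbb Ef/2)^n\le e^{-tn\mathbb Ef/4}.$$

Finally, $\max\{1,\mu/4\}\ge(1+\mu)/5$, so $\bar w(x)\ge w(1+\mu_x)/5\ge1/(5\kappa_n(x))$. Thus $\mathbb Ef\ge D_\kappa(h)/5$. ∎

**Proof of Theorem 5.2.** Let $w_i=w(m_{x_i})$ and $\Lambda=\log(4|\mathcal G|/\delta)$. For $h\in\mathcal G$, write $U_i=\Delta_h^i-\Delta_{r^*}^i$ and $V_i=\Delta_{g_0}^i-\Delta_{r^*}^i$.

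**Step 1: Decompose the evidence.** For real $u,v$, the positive and negative parts satisfy $(u-v)_+^2\ge u_+^2/2-v^2$ and $(u-v)_-^2\le2u_-^2+2v^2$. Since $u_-^2\le\psi(u)$,

$$(u-v)|u-v|\ge\tfrac12u^2-3\psi(u)-3v^2.$$

Therefore

$$T(g_0,h)\le X(h)-\frac{c_1}{2}Y(h)+R,\tag{12}$$

where

$$\begin{aligned}X(h)&=\ell(h)-\ell(r^*)+3c_1\sum_iw_i\psi(U_i),\\ Y(h)&=\sum_iw_iU_i^2,\\ R&=\ell(r^*)-\ell(g_0)+3c_1\sum_iw_iV_i^2.\end{aligned}$$

**Step 2: Bound $X$ from above.** Condition on $x_1,\dots,x_n$, and let $J=\sum_xm_xw(m_x)\mathbb E_x\psi(\Delta_h-\Delta_{r^*})$. Data from different contexts are conditionally independent, so Theorem 4.2 gives $\mathbb Ee^{(\ell(h)-\ell(r^*))/2}\le e^{-c_0J}$.

The triplets are also conditionally independent, and $\frac32c_1w_i\psi(U_i)\le1$. Hence $\mathbb E\exp\big(\frac32c_1\sum_iw_i\psi(U_i)\big)\le e^{3c_1J}$.

Since $3c_1\le c_0$, Cauchy–Schwarz gives $\mathbb Ee^{X(h)/4}\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,

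$$X(h)\le4\Lambda\qquad\text{for all }h\in\mathcal G.$$

**Step 3: Bound $Y$ from below.** We have $w_iU_i^2\le9$. Conditioning on the contexts and then applying Lemma B.1,

$$\mathbb Ee^{-Y(h)/9}\le\mathbb E\exp\Big(-\frac1{18}\sum_xm_xw(m_x)D_x(h)\Big)\le e^{-nD_\kappa(h)/360}.$$

Thus, with probability at least $1-\delta/4$,

$$Y(h)\ge nD_\kappa(h)/40-9\Lambda\qquad\text{for all }h\in\mathcal G.$$

**Step 4: Bound the approximation term $R$.** Let $v(x,\cdot)$ be $(g_0-r^*)(x,\cdot)$ minus its mean under $(p_++p_-)/2$. Then $|v|\le\varepsilon_\infty$ and $\ell(g_0)=\ell(r^*+v)$. Define

$$\Sigma=\sum_i\big[v(x_i,y_i^+)^2+v(x_i,y_i^-)^2\big].$$

This is a function of the contexts and pools, and $\sum_iV_i^2\le2\Sigma$.

Given $x$, the variables $v(x,y^+)$ and $v(x,y^-)$ are independent and have opposite means. Their product has nonpositive mean, so $\mathbb E\Sigma\le nD(g_0)$. The summands of $\Sigma$ are independent and lie in $[0,2\varepsilon_\infty^2]$. If $\varepsilon_\infty=0$, then $\Sigma=0$. Otherwise $\mathbb Ee^{\Sigma/(2\varepsilon_\infty^2)}\le e^{nD(g_0)/\varepsilon_\infty^2}$. In both cases, with probability at least $1-\delta/4$,

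$$\Sigma\le2nD(g_0)+2\varepsilon_\infty^2\log(4/\delta).$$

Next condition on the contexts and pools, and set

$$F(t)=\sum_x\log\sum_{|A|=m_x}\exp\sum_{j\in A}(r^*+tv)(x,z_j).$$

The second derivative $F''(t)$ is the sum over $x$ of the variance of $\sum_{j\in A}v(x,z_j)$ under $\pi_{r^*+tv}$. We claim that $F''\le\Sigma/2$.

Fix a pool of size $2m$ and positions $j\ne j'$. Let $e_k$ be the elementary symmetric polynomials in the weights $e^{r^*+tv}$ of the other positions, with $e_k=0$ outside $0\le k\le2m-2$. The covariance of $\mathbf 1\{j\in A\}$ and $\mathbf 1\{j'\in A\}$ is a positive multiple of $e_{m-2}e_m-e_{m-1}^2$. This is nonpositive by Newton's inequalities. The covariance matrix of the indicators has zero row sums, because $|A|$ is fixed, and its diagonal entries are at most $1/4$. Gershgorin's theorem bounds its norm by $1/2$, which proves the claim.

Summing over the possible winner sets now gives

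$$\mathbb E\big[e^{\ell(r^*)-\ell(g_0)}\mid\text{contexts and pools}\big]=e^{F(1)+F(-1)-2F(0)}\le e^{\Sigma/2}.$$

So $\ell(r^*)-\ell(g_0)\le\Sigma/2+\log(4/\delta)$ with probability at least $1-\delta/4$. On the two events of this step,

$$R\le\Sigma+\log(4/\delta)\le2nD(g_0)+(1+2\varepsilon_\infty^2)\log(4/\delta).$$

**Step 5: Combine the bounds.** All four events hold with probability at least $1-\delta$. On their intersection, (12) gives

$$T(g_0,h)\le R+5\Lambda-\frac{c_1}{80}nD_\kappa(h)\qquad\text{for all }h\in\mathcal G.$$

The statistic $T$ is antisymmetric. By the definition of $\hat r$,

$$\frac{c_1}{80}nD_\kappa(\hat r)-R-5\Lambda\le T(\hat r,g_0)\le\max_hT(\hat r,h)\le\max_hT(g_0,h)\le R+5\Lambda.$$

Inserting the bound on $R$ completes the proof. ∎

**Proof of Theorem 5.3.** Choose $g_0$ in the cover with $\varepsilon_\infty\le\varepsilon\le1$. Theorem 5.2 gives $D_\kappa(\hat r)\lesssim\operatorname{Comp}$. Since $D\le\kappa_nD_\kappa$, inequality (2) yields (3).

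For (4), fix $t>0$. Contexts with $nP_X(\{x\})<t$ have total probability at most $Kt/n$, and $D_x\le16B^2$ always. All other contexts have $\kappa_n(x)\le e^B+e^{2B}/t$. Hence

$$D(\hat r)\le(e^B+e^{2B}/t)D_\kappa(\hat r)+16B^2Kt/n.$$

Minimize over $t$ and apply (2). ∎

**The maximizer of the pooled likelihood.** Suppose $\mathcal H_{\rm pair}$ is finite. For $|u|\le4B$ we have $\psi(u)\ge u^2/(16B^2)$. Theorem 4.2 and Lemma B.1 give

$$\mathbb Ee^{(\ell(h)-\ell(r^*))/2}\le\exp\big(-c_0nD_\kappa(h)/(320B^2)\big).$$

By Markov's inequality and a union bound, with probability at least $1-\delta$, every $h$ with $\ell(h)\ge\ell(r^*)$ satisfies $D_\kappa(h)\lesssim B^2\log(|\mathcal H_{\rm pair}|/\delta)/n$. This applies in particular to any maximizer of $\ell$.

**Proof of Corollary 5.4.** We use two published facts. In both, $\hat{\mathfrak R}(\mathcal F)=\mathbb E_\xi\sup_{f\in\mathcal F}\frac1k\sum_i\xi_if(Z_i)$ is computed on $k$ points, with independent uniform signs $\xi_i$.

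- *Sudakov minoration for Bernoulli processes* (Talagrand, 2021). Suppose $\mathcal F$ contains $N$ functions bounded by $b$ whose pairwise empirical $L_2$ distances are at least $\varepsilon$. Then, for a universal $C_0$,
$$\hat{\mathfrak R}(\mathcal F)\ge C_0^{-1}\min\{\varepsilon\sqrt{(\log N)/k},\ \varepsilon^2/b\}.$$
- *Uniform convergence and contraction* (Mohri et al., 2018). Suppose a loss takes values in $[0,b]$ and is $a$-Lipschitz in $f(Z)$. For i.i.d. points, with probability at least $1-\delta$, the expected loss of every $f\in\mathcal F$ exceeds its empirical loss by at most $2a\hat{\mathfrak R}(\mathcal F)+3b\sqrt{\log(2/\delta)/(2k)}$.

Write $\hat{\mathfrak R}=\hat{\mathfrak R}_{S_1}(\mathcal H_{\rm pair})$ and set $\varepsilon^2=4C_0B\hat{\mathfrak R}+1/n$. Let $\mathcal G\subseteq\mathcal H$ be a maximal set whose margins are $\varepsilon$-separated in empirical $L_2$ on $S_1$. It is finite because the margins are bounded.

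Apply the first fact with $b=2B$. Since $\varepsilon^2/(2B)>C_0\hat{\mathfrak R}$, the minimum is attained by its first term. Therefore

$$\frac{\log|\mathcal G|}{n/2}\le\frac{C_0^2\hat{\mathfrak R}^2}{\varepsilon^2}\lesssim\hat{\mathfrak R}.$$

By maximality, some $g_0\in\mathcal G$ has margins within $\varepsilon$ of $\Delta_{r^*}$ on $S_1$. Apply the second fact to $(\Delta_r-\Delta_{r^*})^2$, with $a=8B$ and $b=16B^2$. With probability at least $1-\delta/2$,

$$D(g_0)\lesssim B\hat{\mathfrak R}+B^2\sqrt{\log(2/\delta)/n}.$$

Now condition on $S_1$ and apply Theorem 5.2 to the second half with failure probability $\delta/2$, using $\varepsilon_\infty\le4B$ and $\kappa_{n/2}\le2\kappa_n$. If $\log(2/\delta)\le n$, the term $B^2\log(2/\delta)/n$ is absorbed by the square-root term, and (2) gives the claim. Otherwise the claim follows directly from $D\le16B^2$ and (2). ∎

**Proof of Theorem 5.5.** The signs agree when $y=y'$. If they disagree and $|\Delta_{r^*}|>k$, then $|\Delta_{\hat r}-\Delta_{r^*}|>k$. By Markov's inequality, this has probability at most $\operatorname{Err}_Q(\hat r)/k^2$. Now apply (3). For the last claim, take $k^{2+\alpha}=\kappa_n\operatorname{Comp}/\lambda_{\rm conn}$. ∎

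## Appendix C. Proofs for the Lower Bounds and Benchmarks

Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ for the squared Hellinger distance. We use the following standard properties.

- Total variation is at most $H$.
- $H^2$ is subadditive over independent components.
- If we condition on a variable with the same law under $p$ and $q$, then $H^2$ is the average of the conditional values.

For a smooth family $p_s$ on a finite set with Fisher information $I(s)$, Cauchy–Schwarz also gives

$$H^2(p_s,p_{s+\tau})\le\frac{\tau^2}{4}\sup_{s\le s'\le s+\tau}I(s').\tag{13}$$

**The basic block.** There are two types of response, $a$ and $b$. Each training response also carries an independent uniform tag in $[0,1]$, which all scores in our classes ignore. The tags rule out ties and carry no information, so we omit them below.

Let $o=4e^{-B}$. For $s\in[1/4,1/2]$ and a sign $\xi$, put $o_\pm=o(1\pm\xi s)$ and

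$$\big(p_+(a),p_+(b)\big)=\frac{(1,\,o_+)}{1+o_+},\qquad\big(p_-(a),p_-(b)\big)=\frac{(o_-,\,1)}{1+o_-}.$$

Since $B\ge2$, we have $2e^{-B}\le o_\pm\le1$. All four probabilities are therefore at least $e^{-B}$, and $r=\log(p_+/p_-)$ is bounded by $B$. Also $p_+(a)p_-(b)\ge1/4$. The margin is

$$r(a)-r(b)=-\log\big(o^2(1-s^2)\big).\tag{14}$$

It does not depend on $\xi$, and its derivative in $s$ is at least $1/2$.

**Lemma C.1.** *If $\xi$ is known, one winner or one loser has Fisher information at most $2o$ about $s$. If $m$ triplets share a hidden uniform sign $\xi$, their Fisher information is at most $\min\{4mo,\,72m^2o^2\}$.*

**Proof.** A Bernoulli variable with odds $o(1\pm s)$ has information at most $o/(1\pm s)\le2o$. Hiding $\xi$ cannot increase information, which gives the bound $4mo$.

For the other bound, consider a particular sequence with $i$ winners of type $b$ and $j$ losers of type $a$. Its probability is $o^{i+j}\Phi_{ij}(s)/Z(s)^m$, where

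$$\Phi_{ij}(s)=\frac{(1+s)^i(1-s)^j+(1-s)^i(1+s)^j}{2},\qquad Z(s)=(1+o)^2-o^2s^2.$$

The factor $Z(s)$ does not depend on the data, so the information equals $\operatorname{Var}(\partial_s\log\Phi_{ij})$.

Put $N=i+j$. If $N\le1$, then $\Phi_{ij}\equiv1$. In all cases $|\partial_s\log\Phi_{ij}|\le2N$. Given $\xi$, the variable $N$ is a sum of $2m$ independent indicators, each with mean at most $3o/2$. Hence

$$I(s)\le4\,\mathbb E\big[N^2\mathbf 1\{N\ge2\}\big]\le8\,\mathbb E[N(N-1)]\le8(2m)^2(3o/2)^2=72m^2o^2.\qquad∎$$

**Proof of Theorem 6.1.** Write $\kappa=e^B+e^{2B}/(1+n/K)$. For a small universal constant $c\le1/512$, set

$$k=(c\eta)^{1/(2+\alpha)},\qquad p=k^\alpha,\qquad\tau^2=32\lambda pk^2=32c\lambda\eta.$$

Then $k,p\le1$ and $\tau\le1/4$. For $\theta\in\{0,1\}^d$, let $s_j=1/4+\tau\theta_j$.

**Step 1: Define the training distributions.** The $K$ training contexts are equally likely. We use two families.

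*Family I* requires $K\ge d$. Split the contexts into $d$ groups with sizes between $K/(2d)$ and $2K/d$. A context $x$ in group $j$ uses the basic block with parameters $(s_j,\xi_x)$. The family is indexed by $\theta$ and $\xi\in\{-1,1\}^K$.

*Family II* is defined for every $K$. Each context has $d$ disjoint copies $\{a_j,b_j\}$ of the basic block, and each copy has mass $1/d$ under both $p_+$ and $p_-$. Copy $j$ has parameters $(s_j,+1)$. The family is indexed by $\theta$.

In both families, the target on the training contexts is $\log(p_+/p_-)$.

**Step 2: Define the test distribution.** Add contexts $x_0',\dots,x_d'$ of zero training probability. Let $Q(x_0')=1-p$ and $Q(x_j')=p/d$ for $j\ge1$. In each of these contexts, $Q$ is uniform on two fixed responses $y_1,y_2$.

Give these two responses the scores $(t,-t)$, where $t=1/2$ at $x_0'$ and $t=(2\theta_j-1)k/2$ at $x_j'$. All other responses get score zero. Taking $p_\pm=(\sigma(\pm t),\sigma(\mp t))$ on $\{y_1,y_2\}$ makes these contexts BT-consistent as well.

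Let $\mathcal H$ be the set of all targets in the family. By (14), the margins depend only on $\theta$, so $|\mathcal H_{\rm pair}|=2^d$. In Family II we also have $|\mathcal H|=2^d$.

The probability $Q_{\rm pair}(y\ne y',|\Delta_{r^*}|\le u)$ is zero for $u<k$, and it equals $p/2\le u^\alpha$ for $k\le u<1$. Every target therefore has margin exponent $\alpha$.

**Step 3: Check the connectivity.** Suppose $f,g\in\mathcal H$ differ in $J$ coordinates of $\theta$, and let $u=f-g$. Then $\widetilde{\operatorname{Var}}_Q(u)=pk^2J/d$.

In Family I, each differing coordinate changes the margin (14) by at least $\tau/2$ on a group of probability at least $1/(2d)$. Thus

$$\mathbb E_P(\Delta_f-\Delta_g)^2\ge J\cdot\frac1{2d}\cdot\frac14\cdot\frac{\tau^2}4=\frac{J\tau^2}{32d}.$$

In Family II,

$$\mathbb E_P(\Delta_f-\Delta_g)^2\ge\frac1{4d^2}\sum_{j,j'}\big(u(a_j)-u(b_{j'})\big)^2\ge\frac1{8d}\sum_j\big(u(a_j)-u(b_j)\big)^2\ge\frac{J\tau^2}{32d}.$$

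The middle inequality holds because $\mathbb E(X-Y)^2$ under any coupling is at most $2\operatorname{Var}X+2\operatorname{Var}Y+(\mathbb EX-\mathbb EY)^2$. This is at most twice its value under the independent coupling.

In both families, $\lambda_{\rm conn}\ge\tau^2/(32pk^2)=\lambda$.

**Step 4: Show that neighboring values of $\theta$ are hard to distinguish.** Let $\mathbb P_\theta$ be the law of the whole sample. In Family I, we average this law over independent uniform signs $\xi_x$. Suppose $\theta$ and $\theta'$ differ only in coordinate $j$.

If $K\ge d$, use Family I. Given the sequence of contexts, data from different contexts are independent, and only group $j$ is affected. Each count $m_x$ is binomial with mean $\mu=n/K$, and $\mathbb Em_x^2\le\mu(1+\mu)$. By (13) and Lemma C.1,

$$H^2(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac{\tau^2}4\cdot\frac{2K}d\cdot\min\{4\mu o,\ 72\mu(1+\mu)o^2\}\lesssim\frac{\tau^2n}{d\kappa}\lesssim c.$$

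If $K<d$, use Family II. Condition on the contexts and on the copy containing each response. On average, $2n/d$ responses fall in copy $j$, so

$$H^2(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac{\tau^2}4\cdot\frac{2n}d\cdot2o\lesssim\frac{c\lambda\eta n}{de^B}.\tag{15}$$

In this case $\eta\le2e^Bd/(\lambda n)$. For $n\le e^Bd$, this holds because $\eta\le1$ and $\lambda\le1$. For $n>e^Bd$, it holds because $n/K>e^B$ and hence $\kappa\le2e^B$. So again $H^2\lesssim c$.

Fix $c$ small enough that the total variation distance is at most $1/2$ in both cases.

**Step 5: Apply Assouad's argument.** Given $\hat r$, define $\hat\theta_j=\mathbf 1\{\Delta_{\hat r}(x_j';y_1,y_2)>0\}$. Under the uniform prior on the family, Step 4 shows that $\hat\theta_j\ne\theta_j$ with probability at least $1/4$ for each $j$. Some member of the family therefore has at least $d/4$ wrong coordinates in expectation.

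The two test responses are distinct with probability $1/2$. Each wrong coordinate thus contributes at least $pk^2/(2d)$ to $\operatorname{Err}_Q$ and at least $p/(2d)$ to $1-\operatorname{Acc}_Q$. For that member,

$$\mathbb E\operatorname{Err}_Q(\hat r)\ge\frac{pk^2}8=\frac{c\eta}8,\qquad\mathbb E[1-\operatorname{Acc}_Q(\hat r)]\ge\frac p8\ge\frac c8\,\eta^{\alpha/(2+\alpha)}.\qquad∎$$

**Proof of Theorem 6.2.** Replace $d$ by $\min\{d,K\}$ and $\eta$ by $\eta'$. Use the class and test distribution of Family I.

For part 2, let $P_\theta'$ draw a fresh uniform sign for every triplet. In group $j$, the type pairs $(a,b)$, $(b,a)$, $(a,a)$ and $(b,b)$ then have probabilities

$$\frac1{Z(s_j)},\qquad\frac{o^2(1-s_j^2)}{Z(s_j)},\qquad\frac o{Z(s_j)},\qquad\frac o{Z(s_j)}.$$

The log-ratio of the first two is the margin (14). Two responses of the same type are equally likely to appear in either order. Hence $P_\theta'$ is BT-representable with a score in $\mathcal H$.

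Since $1/Z\ge1/4$, Step 3 still applies. The triplets are i.i.d., so Lemma C.1 with $m=1$ gives, for neighboring $\theta$ and $\theta'$,

$$H^2\big((P_\theta')^n,(P_{\theta'}')^n\big)\le n\cdot\frac2d\cdot\frac{\tau^2}4\cdot72o^2\lesssim\frac{c\lambda\eta'n}{de^{2B}}\le c.$$

For small enough $c$, Step 5 proves part 2.

For part 1, return to the BT-consistent distributions of Family I. The empirical BT objective on $\mathcal H$ depends on a triplet only through its context and through whether its type pair is $(a,b)$, $(b,a)$ or neither. For every fixed sign vector $\xi$, these three outcomes have the same probabilities as under $P_\theta'$. The output of the learner therefore has the same law in both settings, and part 2 applies. ∎

**Proof of Proposition 6.3.** Consider $n$ i.i.d. labeled observations and $N$ candidate log-odds functions bounded by $R$, one of which is the true function $s$. By (6), $G(s,t)\ge e^{-R}(s-t)^2/16$. The affinity equals $\sqrt{1-G}\le1-G/2$. Hence the likelihood ratio $\mathcal L_t$ of candidate $t$ to the truth satisfies

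$$\mathbb E\sqrt{\mathcal L_t}\le\exp\big(-ne^{-R}\,\mathbb E(s-t)^2/32\big).$$

A maximizer $\hat t$ has $\mathcal L_{\hat t}\ge1$. By Markov's inequality and a union bound, $\mathbb E(s-\hat t)^2\le32e^R\log(N/\delta)/n$ with probability at least $1-\delta$, where the expectation is over a fresh observation.

For part 1, present each pair in random order and let the label indicate the winner. The true log-odds function is $\Delta_{r^*}$, so we may take $R=2B$ and $N=|\mathcal H_{\rm pair}|$. Then apply (2).

For part 2, the retained response has law $(p_++p_-)/2$ and its label has log-odds $r^*$. We may therefore take $R=B$ and $N=|\mathcal H|$. The quantity $D(r)$ is at most four times the mean of $(r-r^*)^2$ under this law, and (2) gives the bound.

For the final claim, use Family II with $\eta=\min\{1,e^Bd/(\lambda n)\}$. Steps 2, 3 and 5 and inequality (15) in the proof of Theorem 6.1 hold for every $K$. ∎
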